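# Exact almost complete rates of the functional local linear estimator under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local linear estimator of a generalized regression function with a functional covariate, for heterogeneously distributed data that are strongly mixing at an arithmetic rate. Matsuoka and Torrent (2026a) obtained an almost complete rate that can be slower than the one for independent data, and their uniform version requires geometric mixing. We remove this loss and determine the actual effect of dependence. A rate is valid if it dominates an explicit variance term and makes an explicit series converge. For regularly varying sequences, both conditions are necessary. Heavy-tailed responses are allowed, and no lower bound on joint small ball probabilities is needed. On sets with polynomial covering numbers, the conditions for a uniform rate do not involve the dimension of the set. For bounded responses they coincide with the pointwise conditions. Finally, a median of block estimators needs no series condition.

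**Keywords:** Almost complete convergence; Functional data; Local linear estimator; Strong mixing; Fuk–Nagaev inequality.

**MSC2020:** 62G20, 62G08, 62R10, 60E15.

## 1 Introduction

Kernel regression with a covariate in a semimetric space is developed in the monograph of Ferraty and Vieu (2006). Its rates depend on the probability $\phi$ that the covariate falls within the bandwidth $h$ of the point of estimation. For independent data and a $b$-Hölder regression function, the local constant estimator has the almost complete rate $h^b+\sqrt{\ln n/(n\phi)}$, which we call the *standard rate*. Barrientos-Marin et al. (2010) introduced a local linear estimator with the same rate. Leulmi and Messaci (2018) studied it for identically distributed, strongly mixing data.

The closest work to ours is Matsuoka and Torrent (2026a), hereafter MT. They allow heterogeneous data with mixing coefficients $O(k^{-a})$, $a>3$. They assume conditional moments of all orders, two-sided bounds on joint small ball probabilities, and $\phi\ge n^{-(a-3)/(2(a+1))+\varepsilon}$. Their Theorem 1 gives the pointwise rate
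$$h^b+\sqrt{\frac{\ln n}{n\phi^{4p_{\max}-1}}},\tag{1}$$
where $p_{\max}\in[1/2,3/4)$ comes from the lower bound on the joint probabilities. Their Theorem 2 states (1) uniformly under geometric mixing.

Under arithmetic mixing, uniform rates are usually obtained by summing a deviation inequality over a net. The polynomial remainder is then multiplied by the size of the net, so the required mixing exponent grows with the dimension (Hansen, 2008; Kristensen, 2009; Matsuoka and Torrent, 2026b). Other approaches to uniformity assume absolute regularity (Escanciano, 2020) or geometric mixing (Dedecker et al., 2026).

Our purpose is to find exactly which rates hold. For example, take bounded responses, $a\ge3$, and only the upper bound of MT on the joint probabilities. We obtain the rate
$$h^b+\sqrt{\frac{\ln n}{n\phi}}+\frac{(n^2\ln^{1+\varepsilon}n)^{1/(a+1)}}{n\phi},\tag{2}$$
both pointwise and uniformly, whenever it tends to zero. In general it is false for $\varepsilon=0$. Under the hypotheses of MT, our results replace (1) by the standard rate, double the admissible exponent of $\phi$, and dispense with geometric mixing. They also cover polynomial tails and weaker bounds on the joint probabilities, with a matching converse in each case.

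The main tool is a Fuk–Nagaev inequality for the maximum of polynomially many sums (Proposition 1). Its remainder contains neither the number of sums nor a logarithmic factor.

Section 2 describes the model. Section 3 gives the pointwise and uniform rates, and Section 4 shows that they are exact. Section 5 treats a block median estimator, and Section 6 concludes. Auxiliary results and main proofs are in Appendices A and B. Appendix C compares our hypotheses with those of MT.

## 2 Model and estimation

Let $(Y_i,\chi_i)$, $i\ge1$, take values in $\mathbb R\times\mathscr F$, where $(\mathscr F,d)$ is a semimetric space. The pairs need not have the same law. For a Borel function $\varphi$, write $\varphi_i=\varphi(Y_i)$ and suppose that
$$E(\varphi_i\mid\chi_i)=m_\varphi(\chi_i),\qquad i\ge1 .$$
The errors need not be independent of the other covariates, so autoregressions are included.

Let $K$ be a kernel, $\beta:\mathscr F^2\to\mathbb R$ a measurable locating function, and $h=h_n$ a bandwidth with $h\to0$ and $nh\to\infty$. Put $K_i=K(d(\chi_i,x)/h)$ and $\beta_i=\beta(\chi_i,x)$. The local linear estimator is the intercept in the least squares fit of $\varphi_i$ on $\beta_i$ with weights $K_i$:
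$$\hat m_\varphi(x)=\frac{\sum_{i,j=1}^n w_{i,j}\varphi_j}{\sum_{i,j=1}^n w_{i,j}},\qquad w_{i,j}=\beta_i(\beta_i-\beta_j)K_iK_j .$$
It is set to zero when the denominator vanishes. Let $z_i=(1,\beta_i/h)^\top$ and $e_1=(1,0)^\top$. For any normalizing number $\phi>0$, and whenever the denominator is nonzero,
$$\hat m_\varphi(x)=e_1^\top\hat\Sigma(x)^{-1}\hat T(x),\qquad \hat\Sigma(x)=\frac1{n\phi}\sum_{i=1}^nK_iz_iz_i^\top,\qquad \hat T(x)=\frac1{n\phi}\sum_{i=1}^nK_iz_i\varphi_i .\tag{3}$$

## 3 Asymptotics

### 3.1 Preliminaries

**Definition 1.** The strong mixing coefficient $\alpha(k)$ of a sequence is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $j$, all events $A$ determined by the terms of index at most $j$, and all events $B$ determined by the terms of index at least $j+k$.

**Definition 2.** We write $X_n=O_{a.co.}(u_n)$ if $\sum_nP(|X_n|>\eta u_n)<\infty$ for some $\eta>0$. Outer probability is used if $X_n$ is not measurable.

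**Definition 3.** A positive sequence is *regularly summable* if it is summable and is $O(n^{-\delta})$ for some $\delta>0$.

A summable sequence that is monotone or regularly varying is regularly summable.

We write $[n]=\{1,\dots,n\}$ and $1/\infty=0$. The closed ball is $B(x,r)$, and
$$\phi_x(r)=\frac1n\sum_{i=1}^nP(\chi_i\in B(x,r)).$$
The letters $c$ and $C$ denote positive constants that may change between occurrences. The relation $\asymp$ means equality up to such constants.

### 3.2 Pointwise consistency

Fix $x\in\mathscr F$. Put $\phi=\phi_x(h)$ and $I_i=1\{\chi_i\in B(x,h)\}$.

**Assumptions.** There are $b>0$, $s\in(2,\infty]$, $a>1/(1-2/s)$ and $\theta\in[0,1]$ such that the following hold for all large $n$.

- **A1.** $\phi>0$.
- **A2.** $|m_\varphi(x')-m_\varphi(x)|\le Cd(x',x)^b$ for $x'\in B(x,h)$.
- **A3.** $K$ is measurable, $0\le K\le C1_{[0,1]}$, and $|\beta(x',x)|\le Cd(x',x)$ for all $x'$.
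- **A4.** For $i\in[n]$ and $t>0$, $P(|\varphi_i|>t\mid\chi_i)\le(C/t)^s$ a.s. on $\{\chi_i\in B(x,2h)\}$. If $s=\infty$, this means that $|\varphi_i|\le C$ on that event.
- **A5.** The smallest eigenvalue of $E\hat\Sigma(x)$ is at least $c$.
- **A6.** The sequence $(Y_i,\chi_i)$ satisfies $\alpha(k)\le Ck^{-a}$ for all $k\ge1$.
- **A7.** For $1\le k<n$,
$$\frac1n\sum_{i=1}^{n-k}\Big\{E\big[(1+|\varphi_i\varphi_{i+k}|)I_iI_{i+k}\big]+EI_i\,EI_{i+k}\Big\}\le C\phi^{1+\theta}.$$

A bounded conditional moment of order $s$ implies A4. Assumption A5 says that the population least squares problem is nondegenerate, and it involves only the marginal laws. For $\theta=0$, A7 follows from A4 and the Cauchy–Schwarz inequality. In that case nothing beyond mixing is assumed about joint laws, and the individual small ball probabilities need not be comparable. The setting of MT corresponds to $\theta=1/2$, $a>3$ and arbitrarily large finite $s$ (Appendix C).

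Define
$$p=\frac{a+1}{1+a/s},\qquad \gamma=\max\Big\{0,\ \frac1a+\frac{\theta}{a(1-2/s)}-\theta\Big\},\qquad G_n=\sqrt{\frac{\ln n}{n\phi^{1+\gamma}}}.$$
The restriction on $a$ is equivalent to $p>2$.

**Theorem 1.** *Assume A1–A7. Let $u_n\to0$ be a positive sequence such that*
$$G_n=O(u_n)\qquad\text{and}\qquad n\Big(\frac{\phi^{1/s}}{n\phi u_n}\Big)^p\ \text{ is regularly summable.}\tag{4}$$
*Then $\hat m_\varphi(x)-m_\varphi(x)=O(h^b)+O_{a.co.}(u_n)$.*

In particular, for any $\varepsilon>0$ one may take
$$u_n=\sqrt{\frac{\ln n}{n\phi^{1+\gamma}}}+\frac{\phi^{1/s}(n^2\ln^{1+\varepsilon}n)^{1/p}}{n\phi},$$
provided that it tends to zero. Dependence thus acts in two ways. Frequent clusters of visits to the ball inflate the variance, which produces $\gamma$. One exceptionally long cluster can dominate the sum, which produces the second term. Joint probabilities smaller than under independence, which cause the loss in (1), play no role.

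**Corollary 1.** *Assume A1–A7 for all large finite $s$, with $\theta>0$ and $a>\max(3,1+1/\theta)$. If $\phi\ge n^{-(a-3)/(a+1)+\varepsilon}$ for some $\varepsilon>0$, then*
$$\hat m_\varphi(x)-m_\varphi(x)=O(h^b)+O_{a.co.}\Big(\sqrt{\frac{\ln n}{n\phi}}\Big).$$

This improves Theorem 1 of MT. Because of the slack $n^\varepsilon$, the corollary by itself is within reach of the usual Fuk–Nagaev argument (Ferraty and Vieu, 2006, Chapter 11). That argument gives neither the exact series in (4) nor the uniform result below.

### 3.3 Uniform consistency

For $S\subset\mathscr F$, let $\Phi_S(r)$ be the logarithm of the least number of balls of radius $r$, centred in $S$, that cover $S$.

**Assumptions.**

- **H1.** There is a sequence $\phi=\phi_n\in(0,1]$ with $c\phi\le\phi_x(h)\le C\phi$ for $x\in S$, and A1–A7 hold uniformly in $x\in S$.
- **H2.** $K$ is Lipschitz on $[0,1]$, and $|\beta(v,x)-\beta(v,x')|\le Cd(x,x')$ for $v\in\mathscr F$ and $x,x'\in S$.
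- **H3.** There are $r_n\in(0,h]$ with $\Phi_S(r_n)=O(\ln n)$.

The cost of replacing $S$ by an $r_n$-net is measured by
$$\psi_n=\sup_{x\in S}\Big\{\frac{r_n}h\,\phi_x(h+r_n)+K(1)\big[\phi_x(h+r_n)-\phi_x(h-r_n)\big]\Big\}.$$

**Theorem 2.** *Assume H1–H3. Let $u_n\to0$ be a positive sequence such that $\psi_n=O(\phi u_n)$,*
$$G_n=O(u_n)\qquad\text{and}\qquad n(n\phi u_n)^{-p}\ \text{ is regularly summable.}\tag{5}$$
*Then $\sup_{x\in S}|\hat m_\varphi(x)-m_\varphi(x)|=O(h^b)+O_{a.co.}(u_n)$.*

The entropy condition of MT implies $\Phi_S(r)=O(\ln(1/r))$, and we can then take $r_n=h/n$. If $K(1)=0$, or if the functions $\phi_x$ are uniformly Lipschitz, this gives $\psi_n=O(1/n)$. The condition on $\psi_n$ is then automatic. When $K(1)>0$, the second term of $\psi_n$ cannot be omitted, even for independent data (Appendix C).

The constant in H3, which plays the role of a dimension, affects only the constant in the conclusion. Conditions (4) and (5) differ only by the factor $\phi^{1/s}$, so they coincide for bounded responses.

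**Corollary 2.** *Assume H1 for all large finite $s$, H2, $K(1)=0$ and $\Phi_S(r)=O(\ln(1/r))$. Under the conditions of Corollary 1 on $a$, $\theta$ and $\phi$, the standard rate holds uniformly on $S$.*

The uniform theorem of MT assumes $\phi\ge n^{-1/2}$, among other conditions. In that range, $a>7$ can therefore replace geometric mixing, whatever the dimension of $S$.

## 4 Application to stationary processes and optimality

Take $\mathscr F=\mathbb R$, $d(v,x)=|v-x|$ and $\beta(v,x)=v-x$. This is also the case of curves compared through one principal component. Let $S=[-1/2,1/2]$ and $\varphi(y)=y$. Let $K$ satisfy A3 and H2 and be positive on $[0,1/2]$.

Fix $a$, $s$ and $\theta$ as in Section 3.2, and put $\phi=h$. Let $\mathcal M$ be the class of strictly stationary sequences such that $m_\varphi\equiv0$, the density of $\chi_i$ lies between $1/4$ and $1$ on $[-1,1]$, and A4, A6 and A7 hold uniformly on $S$. The constants may depend on the sequence. Every member of $\mathcal M$ satisfies H1–H3 with $\psi_n=O(1/n)$.

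**Theorem 3.** *Let $h_n$ be regularly varying with index $-\rho\in(-1,0)$, and let $u_n\to0$ be regularly varying.*

1. *$\hat m_\varphi(0)=O_{a.co.}(u_n)$ for every member of $\mathcal M$ if and only if (4) holds.*
2. *$\sup_{x\in S}|\hat m_\varphi(x)|=O_{a.co.}(u_n)$ for every member of $\mathcal M$ if and only if (5) holds.*

For example, let $s=\infty$, $\theta=1/2$, $a>3$ and $h=n^{-(a-3)/(a+1)}(\ln n)^\tau$. The standard rate holds throughout $\mathcal M$, pointwise or uniformly, exactly when $\tau>-(a-1)/(a+1)$.

The counterexamples contain rare long runs. This is the classical way to show sharpness for partial sums of mixing sequences (Rio, 1995; Dedecker et al., 2018). Here the runs must also be placed in shrinking balls without violating A4 or A7.

## 5 A block median estimator

The series in (4) and (5) are unavoidable for $\hat m_\varphi$, but a small change of estimator removes them. Split $[n]$ into $\lceil\ln n\rceil$ consecutive blocks whose sizes differ by at most one. Compute the local linear estimator with bandwidth $h$ on each block, and let $\tilde m_\varphi(x)$ be the lower median of these values.

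Medians of block estimators go back to Nemirovsky and Yudin (1983). Lovas and Tukora (2026) study them under strong mixing, including a Nadaraya–Watson version. Their general uniform bound requires control of the supremum within each block. We need control only near one point of the net at a time.

**Theorem 4.** *Let $u_n\to0$ and $G_n=O(u_n)$. Assume H1–H3 and $\psi_n=O(\phi u_n)$ on every block, that is, with block averages in place of averages over $[n]$ and with common constants. Then*
$$\sup_{x\in S}|\tilde m_\varphi(x)-m_\varphi(x)|=O(h^b)+O_{a.co.}(u_n).$$

For stationary data the blockwise assumptions follow from the original ones. When $\gamma=0$ and $\psi_n=O(1/n)$, the theorem gives the standard uniform rate as soon as $\ln n/(n\phi)\to0$. This is the bandwidth condition used for independent data.

## 6 Conclusion

Under arithmetic strong mixing, the almost complete rates of the functional local linear estimator are governed by one variance term and one series. Uniformity over a set with polynomial covering numbers costs only the factor $\phi^{1/s}$ in that series, and a block median removes the series altogether. The converse is a worst-case statement over $\mathcal M$, for regularly varying bandwidths and rates. Particular processes may allow faster rates, and we have not determined the best constants.

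## References

- Barrientos-Marin, J., Ferraty, F. and Vieu, P. (2010). Locally modelled regression and functional data. *J. Nonparametr. Stat.* 22, 617–632.
- Bücher, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. *J. Theoret. Probab.* 28, 1028–1037.
- Dedecker, J., Gouëzel, S. and Merlevède, F. (2018). Large and moderate deviations for bounded functions of slowly mixing Markov chains. *Stoch. Dyn.* 18.
- Dedecker, J., Kroll, M., Merlevède, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
- Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10, 689–701.
- Escanciano, J. C. (2020). Uniform rates for kernel estimators of weakly dependent data. arXiv:2005.09951.
- Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis*. Springer.
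- Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* 24, 726–748.
- Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* 52, 159–186.
- Kristensen, D. (2009). Uniform convergence rates of kernel estimators with heterogeneous dependent data. *Econometric Theory* 25, 1433–1445.
- Leulmi, S. and Messaci, F. (2018). Local linear estimation of a generalized regression function with functional dependent data. *Comm. Statist. Theory Methods* 47, 5795–5811.
- Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.
- Matsuoka, D. H. and Torrent, H. S. (2026a). Strong consistency of the local linear estimator for a generalized regression function with dependent functional data. arXiv:2603.04690.
- Matsuoka, D. H. and Torrent, H. S. (2026b). Uniform convergence of kernel averages under fixed design with heterogeneous dependent data. arXiv:2603.04681.
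- Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109, 517–522.
- Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Rio, E. (1993). Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 29, 587–597.
- Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. *Ann. Probab.* 23, 918–937.
- Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

## Appendix A: Auxiliary results

We use three published inequalities. In (F1) and (F3), $\alpha$ is the strong mixing coefficient between the two variables.

**(F1)** (Rio, 1993, Theorem 1.1.) With $Q_X(v)=\inf\{t\ge0:P(|X|>t)\le v\}$,
$$|\mathrm{Cov}(X,X')|\le2\int_0^{2\alpha}Q_X(v)Q_{X'}(v)\,dv .$$

**(F2)** (Rio, 2017, Theorem 6.1, with $\lambda=rq$.) Let $X_1,\dots,X_n$ be centred, with $|X_i|\le1$ and $\sum_{i,j}|\mathrm{Cov}(X_i,X_j)|\le V$. For every integer $q\ge1$ and real $r\ge1$,
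$$P\Big(\max_{k\le n}\Big|\sum_{i\le k}X_i\Big|\ge4rq\Big)\le4\Big(1+\frac{rq^2}V\Big)^{-r/2}+\frac{8n\alpha(q)}{rq}.$$

**(F3)** (Dehling and Philipp, 1982, Lemma 2.2.) If $U$ and $U'$ take values in a separable Hilbert space and have norms at most $\sqrt z$, then
$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le10z\alpha .$$

### Lemmas

Let $X_1,\dots,X_n$ be random vectors in $[-1,1]^N$ with mixing coefficients $\alpha(\cdot)$. For an interval $T\subset[n]$, let $R_j(T)$ be the maximum of $|\sum_{i\in T'}X_{ij}|$ over the subintervals $T'$ of $T$, with $R_j(\emptyset)=0$. Put $R(T)=\max_jR_j(T)$, $R_j=R_j([n])$ and $R=R([n])$.

Part (i) of the next lemma adapts the inequality of Hoffmann-Jørgensen (1974) by leaving a gap, as Bücher (2015) does for Ottaviani's inequality. Part (ii) replaces the union bound.

**Lemma 1.** *Let $t\ge0$, $q\in[n]$ and $\omega=\lceil n/q\rceil\alpha(q)$. For every integer $m\ge1$:*

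*(i) $P(R>2t+2q)\le P(R>t)^2+\omega$;*

*(ii) $P\big(R>2^m(t+2q)\big)\le mN^{1/m}\big\{\max_jP(R_j>t)+10\omega\big\}$.*

**Proof.** For $0\le k\le\lceil n/q\rceil$, let $T_k^-=\{i\in[n]:i\le kq\}$ and $T_k^+=\{i\in[n]:i>(k+1)q\}$. Splitting an interval into three parts gives, for $k\ge1$,
$$R_j\le R_j(T_{k-1}^-)+2q+R_j(T_k^+).\tag{6}$$
The same inequality holds for $R$.

(i) The events $E_k=\{R(T_{k-1}^-)\le t<R(T_k^-)\}$ partition $\{R>t\}$. By (6),
$$P(R>2t+2q)\le\sum_kP\big(E_k\cap\{R(T_k^+)>t\}\big)\le\sum_k\big[P(E_k)P(R>t)+\alpha(q)\big].$$
This is the claim.

(ii) Let $\nu(t,T)=\#\{j:R_j(T)>t\}$ and $\nu(t)=\nu(t,[n])$. For $z>0$, define vectors $U_k,U_k'\in\{0,1\}^N$ by
$$U_{kj}=1\{R_j(T_{k-1}^-)\le t<R_j(T_k^-),\ \nu(t,T_k^-)\le z\},$$
$$U'_{kj}=1\{R_j(T_k^+)>t,\ \nu(t,T_k^+)\le z\}.$$
Each coordinate first exceeds $t$ at no more than one $k$, and $\nu(t,T_k^-)$ is nondecreasing in $k$. Hence $\sum_{k,j}U_{kj}\le z$. Both $U_k$ and $U_k'$ have Euclidean norm at most $\sqrt z$.

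On $\{\nu(t)\le z\}$, inequality (6) gives $\nu(2t+2q)\le\sum_k\langle U_k,U_k'\rangle$. By (F3),
$$E\big[\nu(2t+2q)1\{\nu(t)\le z\}\big]\le\sum_k\langle EU_k,EU_k'\rangle+10z\omega\le z\Big\{\max_jP(R_j>t)+10\omega\Big\}.\tag{7}$$

Put $t_0=t$, $t_l=2t_{l-1}+2q$ and $z_l=N^{1-l/m}$. Then $t_m\le2^m(t+2q)$ and $\nu(t_0)\le z_0$. If $R>t_m$, then $\nu(t_m)\ge1=z_m$. The least $l\ge1$ with $\nu(t_l)\ge z_l$ then also satisfies $\nu(t_{l-1})\le z_{l-1}$. By Markov's inequality and (7), applied at $(t_{l-1},z_{l-1})$,
$$P\big(\nu(t_l)\ge z_l,\ \nu(t_{l-1})\le z_{l-1}\big)\le N^{1/m}\Big\{\max_jP(R_j>t)+10\omega\Big\}.$$
Summing over $l\in[m]$ finishes the proof. ∎

**Lemma 2.** *Assume A4, A6 and A7, and let $X_i$ be a real function of $(Y_i,\chi_i)$.*

*(i) If $|X_i|\le C|\varphi_i|^\ell I_i$ for a fixed $\ell\in\{0,1\}$, then $\sum_{i,j}|\mathrm{Cov}(X_i,X_j)|\le Cn\phi^{1-\gamma}$.*

*(ii) Let $g:\mathscr F\to[0,C]$ be measurable and vanish outside $B(x,2h)$, with $\sum_iEg(\chi_i)\le Cn\sigma$ for some $\sigma\in(0,1]$. If $|X_i|\le C(1+|\varphi_i|)g(\chi_i)$, then $\sum_iE|X_i|\le Cn\sigma$ and $\sum_{i,j}|\mathrm{Cov}(X_i,X_j)|\le Cn\sigma^{1-1/a}$.*

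**Proof.** In case (i), put $g=1_{B(x,h)}$, $\sigma=\phi$ and $\vartheta=\theta$. In case (ii), put $\vartheta=0$. Let $\sigma_i=Eg(\chi_i)$ and $a'=a(1-2/s)>1$. By A4,
$$E|X_i|+EX_i^2\le C\sigma_i,\qquad Q_{X_i}(v)\le C(\sigma_i/v)^{1/s}.$$

For $k\ge1$, let $c_k=\sum_i|\mathrm{Cov}(X_i,X_{i+k})|$. Then $c_k\le Cn\sigma^{1+\vartheta}$, by A7 in case (i) and by Cauchy–Schwarz in case (ii). Also, (F1) and Jensen's inequality give
$$c_k\le Ck^{-a'}\sum_i\sigma_i^{2/s}\le Cnk^{-a'}\sigma^{2/s}.$$
Use the first bound for $k\le L=\sigma^{-1/a-\vartheta/a'}$ and the second for $k>L$. Since $L^{-a'}\sigma^{2/s}=\sigma^{1+\vartheta}$, the total, including the variances, is at most $Cn(\sigma+L\sigma^{1+\vartheta})$. This gives both covariance bounds. ∎

For $k\in\{0,1,2\}$ and $\ell\in\{0,1\}$, put
$$X_i^{k,\ell}(x)=K_i(\beta_i/h)^k\varphi_i^\ell,\qquad \Delta(x)=\frac1{n\phi}\max_{k,\ell}\Big|\sum_{i=1}^n\big(X_i^{k,\ell}(x)-EX_i^{k,\ell}(x)\big)\Big|.$$

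**Lemma 3.** *Under A1–A5, there is $c_0>0$ such that $\Delta(x)\le c_0$ implies $|\hat m_\varphi(x)-m_\varphi(x)|\le C(h^b+\Delta(x))$. Under H1, the constants are uniform on $S$.*

**Proof.** By A4, $|m_\varphi(\chi_i)|\le C$ a.s. on $\{I_i=1\}$. This event has positive probability for some $i$, so A2 gives $|m_\varphi(x)|\le C$. For small $c_0$, A5 gives $\|\hat\Sigma(x)^{-1}\|\le C$. By (3),
$$\hat m_\varphi(x)-m_\varphi(x)=e_1^\top\hat\Sigma(x)^{-1}\big\{\hat T(x)-m_\varphi(x)\hat\Sigma(x)e_1\big\}.$$
The vector in braces is within $C\Delta(x)$ of its mean. That mean is $(n\phi)^{-1}\sum_iE[K_iz_i(m_\varphi(\chi_i)-m_\varphi(x))]=O(h^b)$. ∎

Under H3, let $x_1,\dots,x_N\in S$ be the centres of a minimal cover of radius $r=r_n$, so that $N\le n^C$. Define
$$g_j(v)=\frac rh1\{d(v,x_j)\le h+r\}+K(1)1\{h-r<d(v,x_j)\le h+r\},$$
$$D_{ij}=(1+|\varphi_i|)g_j(\chi_i),\qquad \Xi_j=\Delta(x_j)+\frac1{n\phi}\sum_{i=1}^n(D_{ij}+ED_{ij}).$$
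Note that $\sum_iEg_j(\chi_i)\le n\psi_n$.

**Lemma 4.** *Under H1–H3, $\Delta(x)\le C\Xi_j$ for all $x\in S\cap B(x_j,r)$.*

**Proof.** It suffices to show that $|X_i^{k,\ell}(x)-X_i^{k,\ell}(x_j)|\le CD_{ij}$. Both terms vanish unless $d(\chi_i,x_j)\le h+r$. In that case, $\beta(\chi_i,x)/h$ and $\beta(\chi_i,x_j)/h$ are bounded and differ by at most $Cr/h$.

Write $K=K_0+K(1)1_{[0,1]}$, where $K_0$ is Lipschitz on $[0,\infty)$. The two values of $K_0$ differ by at most $Cr/h$. The two indicators agree unless $h-r<d(\chi_i,x_j)\le h+r$. ∎

### Propositions

**Proposition 1.** *Assume A6, and fix $A>0$ and $\delta\in(0,1]$. Let $X_{ij}$ and $F_i\ge\max_j|X_{ij}|$ be functions of $(Y_i,\chi_i)$, for $i\in[n]$ and $j\in[N]$, where $N\le n^A$. Suppose that, for all $t,M>0$ and all $j$,*
$$\frac1n\sum_iP(F_i>t)\le\Big(\frac\mu t\Big)^s,\qquad \sum_{i,i'}\big|\mathrm{Cov}\big(X_{ij}1\{F_i\le M\},X_{i'j}1\{F_{i'}\le M\}\big)\big|\le V.$$
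*For $s=\infty$, the first condition means $F_i\le\mu$. If $y>0$ satisfies $\pi:=n(\mu/y)^p\le n^{-\delta}$, then*
$$P\Big(\max_j\Big|\sum_{i=1}^n(X_{ij}-EX_{ij})\Big|>C\big(\sqrt{V\ln n}+y\big)\Big)\le C(n^{-2}+\pi),$$
*where $C$ depends only on $A$, $\delta$, $a$, $s$ and the constant in A6.*

**Proof.** We may assume that $\mu=1$, $V>0$ and $n$ is large. Put $q_0=y^{p/(a+1)}$ and $M=y/q_0$. Then $nq_0^{-a-1}=\pi$ and $q_0\ge n^{1/(a+1)}$.

*Step 1: truncation.* If $s<\infty$, then $M=y^{a/(a+s)}$ and
$$\sum_iE[F_i1\{F_i>M\}]\le2nM^{1-s}=2y\pi .$$
By Markov's inequality, the centred sums of $X_{ij}1\{F_i>M\}$ are all at most $y$ in absolute value, outside an event of probability at most $4\pi$. If $s=\infty$, these sums vanish.

Let $Z_{ij}$ be the centred version of $X_{ij}1\{F_i\le M\}/(2M)$, and put $V'=V/(2M)^2$. Define $R_j$ and $R$ from the $Z_{ij}$. Since $Mq_0=y$, it remains to prove that
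$$P\big(R>C(\sqrt{V'\ln n}+q_0)\big)\le n^{-2}+C\pi .\tag{8}$$
This is trivial if $q_0\ge n$. Otherwise let $q=\lceil q_0\rceil$, so that $\omega\le C\pi$ in Lemma 1.

*Step 2: one coordinate.* Apply (F2) with $r=2\ln n$ and the integer $q'=\lceil\sqrt{2V'/r}+q_0/r\rceil$. Put $t=8rq'$, so that $t\le C(\sqrt{V'\ln n}+q_0)$. As $R_j$ is at most twice the largest absolute partial sum,
$$\max_jP(R_j>t)\le4/n+C(\ln n)^a\pi .$$

*Step 3: all coordinates.* Apply Lemma 1(ii) with $m=\lceil4A/\delta\rceil$, so that $N^{1/m}\le n^{\delta/4}$. For $t_0=2^m(t+2q)$ and large $n$, this gives $P(R>t_0)\le n^{-\delta/2}$.

*Step 4: removing the losses.* Put $t_{l+1}=2t_l+2q$ and $b_l=P(R>t_l)$. Lemma 1(i) gives $b_{l+1}\le b_l^2+\omega$. Squaring is increasing and $2$-Lipschitz on $[0,1]$, so induction yields
$$b_l\le b_0^{2^l}+(2^l-1)\omega .$$
A fixed $l$ with $2^l\delta\ge4$ proves (8). ∎

We now construct the sequences used in Theorem 3. Put $n_k=2^k$ and $\eta_k=\min\{h_n:n_k\le n<2n_k\}$. Then $h_n\asymp\eta_k$ in this range, and $\eta_{k+1}/\eta_k\to2^{-\rho}$. We use levels $k\ge k_0$, with $k_0$ large. An *interval of level $k$* is chosen according to one of two schemes.

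- *Local scheme.* The interval is $J_k=[\eta_k/4,\eta_k/2]$, and we put $\mu_k=\eta_k^{1/s}$.
- *Global scheme.* The interval is drawn uniformly from a partition of $S$ into equal intervals of length between $\eta_k/4$ and $\eta_k/2$, and we put $\mu_k=1$.

Let $\lambda_k\in(0,1)$ satisfy $\sup_k\lambda_{k+1}/\lambda_k<1$. Define
$$\tau_k=\lambda_k^{a/(a+1)},\qquad \bar L_k=\tau_k^{-1/a},\qquad \bar M_k=\mu_k\tau_k^{-1/s}.$$
Then $\lambda_k\bar L_k=\tau_k$ and $\bar L_k\bar M_k=\mu_k\lambda_k^{-1/p}$. Suppose that integers $L_k$ and reals $M_k$ satisfy
$$1\le L_k\le\bar L_k,\qquad1\le M_k\le\bar M_k,\qquad\lambda_kL_kM_k^2\le\begin{cases}\eta_k^{1+\theta}&\text{(local)},\\ \eta_k^2&\text{(global)}.\end{cases}\tag{9}$$

For $t\in\mathbb Z$, the *run* $(t,k)$ has the window $\{t+1,\dots,t+L_k\}$. It is *active* with probability $\varepsilon\lambda_k$, and it carries a fair sign and an interval of level $k$. It *owns* time $i$ if it is the only active run whose window contains $i$. In that case, $\chi_i$ is drawn uniformly from its interval, and $Y_i$ is $M_k$ times its sign.

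At a time with no owner, $(Y_i,\chi_i)=(Y_i^0,\chi_i^0)$, where $Y_i^0$ is a fair sign and $\chi_i^0$ is uniform on $[-1,1]$. All the underlying random choices are independent.

**Proposition 2.** *For all small $\varepsilon>0$, this sequence belongs to $\mathcal M$.*

**Proof.** The sequence is strictly stationary, and $m_\varphi\equiv0$ by symmetry of the signs. The constants below do not depend on $\varepsilon$.

*Design density.* A uniform point of an interval of level $k$ has density $f_k=(4/\eta_k)1_{J_k}$ in the local scheme and $f_k=1_S$ in the global scheme. Since $\eta_k$ decreases geometrically, $\sum_k1_{J_k}\le C$. Hence (9) gives
$$\sum_k\lambda_kL_kM_k^2f_k\le C,\qquad\sum_k\lambda_kL_k\le C.\tag{10}$$
A given time has an owner of level $k$ with probability at most $\varepsilon\lambda_kL_k$. So the density of $\chi_i$ is within $C\varepsilon$ of $1/2$ on $[-1,1]$.

*Assumption A6.* The probability that some active window contains both $0$ and $l\ge1$ is at most
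$$\sum_{k:L_k>l}\lambda_kL_k\le\sum_{k:\tau_k<l^{-a}}\tau_k\le Cl^{-a}.$$
If these runs are switched off, the observations up to time $0$ and those from time $l$ on depend on disjoint sets of independent variables. Therefore $\alpha(l)\le3Cl^{-a}$.

*Assumption A4.* If $s=\infty$, then $|Y_i|=1$. Otherwise, for $t\ge1$,
$$P(|Y_i|>t\mid\chi_i=v)\le4\sum_{k:\tau_k<\mu_k^st^{-s}}\tau_kf_k(v).$$
In the local scheme, each term of the sum is at most $4t^{-s}1_{J_k}(v)$. In the global scheme, the terms decrease geometrically and are below $t^{-s}$. In both cases the bound is $Ct^{-s}$.

*Assumption A7.* Let $B$ be an interval of length $|B|\le1$, and let $i\ne j$. Since $|Y_iY_j|\ge1$, it suffices to bound $E[|Y_iY_j|1_B(\chi_i)1_B(\chi_j)]$. Condition on the set of active runs. Without a common owner, the two observations are conditionally independent. Distinct owners of levels $k$ and $l$ occur with probability at most $\lambda_kL_k\lambda_lL_l$. By (10), the cases without a common owner contribute at most
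$$\Big(|B|+\sum_k\lambda_kL_kM_k\int_Bf_k\Big)^2\le C|B|^2 .$$

A common owner of level $k$, with interval $J$, contributes at most $\lambda_kL_kM_k^2\,E[(|J\cap B|/|J|)^2]$. In the local scheme, this is at most
$$16\eta_k^{\theta-1}|J_k\cap B|^2\le16|B|^\theta|J_k\cap B|.$$
In the global scheme, it is at most $4\eta_k|B|^2$. Summing over $k$ gives $C|B|^{1+\theta}$ in both cases. Finally, $EI_i\,EI_j\le Ch^2$. ∎

## Appendix B: Main proofs

**Proof of Theorem 1.** Apply Proposition 1 to the six sums of $X_i^{k,\ell}(x)$, with
$$F_i=C(1+|\varphi_i|)I_i,\qquad\mu=C\phi^{1/s},\qquad V=Cn\phi^{1-\gamma},\qquad y=n\phi u_n .$$
Its hypotheses hold for large $n$ by A4, Lemma 2(i) and (4). Moreover, $\sqrt{V\ln n}\le Cn\phi G_n\le Cy$. The resulting probabilities are summable by (4), so $\Delta(x)=O_{a.co.}(u_n)$. Since $u_n\to0$, Lemma 3 concludes the proof. ∎

**Proof of Theorem 2.** Put $y=n\phi u_n$. For large $n$ we have $1\le y\le n$. Since $p\le a+1$, (5) gives $n/y^{a+1}=O(n^{-\delta})$ for some $\delta>0$.

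Apply Proposition 1 to the $7N$ sums of $X_i^{k,\ell}(x_j)$ and $D_{ij}$, with
$$F_i=C(1+|\varphi_i|)1\Big\{\chi_i\in\bigcup_jB(x_j,2h)\Big\},\qquad\mu=C.$$
By Lemma 2, with $\sigma=y/n$ in part (ii), we have $\sum_iED_{ij}\le Cy$, and we may take $V=Cn\{\phi^{1-\gamma}+(y/n)^{1-1/a}\}$. Then
$$V\ln n\le C(n\phi G_n)^2+Cy^2(n/y^{a+1})^{1/a}\ln n\le Cy^2 .$$
It follows that $P(\max_j\Xi_j>Cu_n)\le C(n^{-2}+ny^{-p})$, which is summable. Lemmas 4 and 3 conclude the proof. ∎

**Proof of Corollaries 1 and 2.** Since $a>1+1/\theta$, we have $\gamma=0$ for large $s$. Take $u_n=G_n$. The sequences in (4) and (5) are then at most
$$n(n\phi)^{-p/2}\le n^{1-2p/(a+1)-\varepsilon p/2}.$$
As $s\to\infty$, $p\to a+1$, so the exponent is below $-1$ for large $s$. For Corollary 2, take $r_n=h/n$, so that H3 holds and $\psi_n\le1/n=O(\phi u_n)$. ∎

**Proof of Theorem 3.** Sufficiency follows from Theorems 1 and 2, because $m_\varphi\equiv0$ satisfies A2 for every $b$. For necessity, note that the sequences in (4) and (5) are regularly varying. If the relevant condition fails, then either its series diverges, or the series converges and $G_n\ne O(u_n)$. Throughout, $n_k\le n<2n_k$ and $k$ is large.

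*Preliminary bounds.* Consider a sequence from Proposition 2. Write $\hat m_\varphi(x)=\sum_iW_i(x)Y_i$. The weights depend only on the covariates, and they equal $(nh)^{-1}K_ie_1^\top\hat\Sigma(x)^{-1}z_i$ when $\hat\Sigma(x)$ is invertible. The matrix
$$\Sigma^0=\frac12\int_{-1}^1K(|v|)(1,v)^\top(1,v)\,dv$$
is diagonal and positive definite. Hence there is $c_1>0$ such that, on the event $\mathcal G(x)=\{\|\hat\Sigma(x)-\Sigma^0\|\le c_1\}$,
$$W_i(x)\ge c/(nh)\quad\text{whenever }|\chi_i-x|\le h/2 .\tag{11}$$

Let $\hat\Sigma^0(x)$ be computed from the independent variables $\chi_i^0$. For $x\in S$, we have $E\|\hat\Sigma^0(x)-\Sigma^0\|\le C(nh)^{-1/2}$. Also,
$$\|\hat\Sigma(x)-\hat\Sigma^0(x)\|\le\frac C{nh}\sum_{i\le n:\ i\text{ has an owner}}\big(1_{B(x,h)}(\chi_i)+1_{B(x,h)}(\chi_i^0)\big),$$
and the right side has mean at most $C\varepsilon$ by (10). Thus, uniformly in $x\in S$,
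$$P(\mathcal G(x)^c)\le C\varepsilon+o(1).\tag{12}$$
If $L_k=o(n_k\eta_k)$, then (12) also holds conditionally on a given run of level $k$ being active and on its interval. Indeed, this conditioning affects only $L_k$ terms of the last sum.

Call an active run *good* if it owns at least half of its window. By (10) and Markov's inequality,
$$P(\text{a given run is not good}\mid\text{it is active})\le C\varepsilon .\tag{13}$$
The constants in (12) and (13) do not depend on $\varepsilon$, which is fixed small enough in each case below.

*Case 1: the series diverges.* Use the local scheme for part 1 and the global scheme for part 2. Put
$$v_k=n_k\eta_ku_{n_k},\qquad\sigma_k=\min\{1,\ n_k^2(\mu_k/v_k)^p\}.$$
Regular variation and divergence imply that $\sum_k\sigma_k=\infty$ and $\sigma_{k+1}/\sigma_k\to1$. Let
$$\kappa_k=\min\Big\{\Big(\sum_{j\le k}\sigma_j\Big)^{1/p},\ \inf_{j\ge k}u_{n_j}^{-1/2}\Big\},\qquad\lambda_k=\sigma_k\kappa_k^{-p}n_k^{-2}.$$
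Then $\kappa_k$ is nondecreasing, $\kappa_k\to\infty$ and $\kappa_ku_{n_k}\to0$. By the Abel–Dini theorem, $\sum_kn_k^2\lambda_k=\infty$.

For large $k$, we have $\lambda_{k+1}\le\lambda_k/2$ and $\lambda_k\le n_k^{-2}$. Since $a>1$, this gives $\tau_k\le n_k^{-1}\le\eta_k$, and hence $\bar M_k\ge1$. Put $y_k=\max(1,\kappa_kv_k)$. Then $y_k\le\mu_k\lambda_k^{-1/p}=\bar L_k\bar M_k$ and $y_k=o(n_k\eta_k)$. Choose
$$M_k=\max(1,y_k/\bar L_k),\qquad L_k=\lfloor y_k/M_k\rfloor .$$
We have $y_k/2\le L_kM_k\le y_k$ and $\lambda_kL_kM_k^2\le\lambda_ky_k^2\le\eta_k^2$. So (9) holds, and $L_k=o(n_k\eta_k)$.

The windows of the runs $(t,k)$ with $0\le t<n_k/2$ lie in $[n]$. Condition on one of these runs being active and on its interval. Let $x=0$ in the local scheme, and let $x$ be the midpoint of the interval in the global scheme. By (12), (13) and $n_k\lambda_k\to0$, the following event has conditional probability at least $1/2$: the run is good, none of the other $n_k/2-1$ runs is active, and $\mathcal G(x)$ occurs.

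This event does not involve the signs. On it, (11) shows that the coefficient of the run's sign in $\hat m_\varphi(x)$ is at least $cL_kM_k/(nh)\ge c\kappa_ku_n$. Therefore $|\hat m_\varphi(x)|\ge c\kappa_ku_n$ for at least one of the two values of that sign.

The events for different $t$ are disjoint. So the pointwise error in part 1, or the uniform error in part 2, is at least $c\kappa_ku_n$ with probability at least $\varepsilon n_k\lambda_k/8$. Summing over $n\in[n_k,2n_k)$ and then over $k$ gives a divergent series. Since $\kappa_k\to\infty$, the error is not $O_{a.co.}(u_n)$.

*Case 2: the series converges and $G_n\ne O(u_n)$.* In both parts, the series in (4) then converges. It suffices to disprove the rate at $x=0$. By regular variation, $G_{n_k}/u_{n_k}\to\infty$ along an infinite set $\mathcal K$ of levels.

Conditionally on everything except the signs, $\hat m_\varphi(0)$ is a linear combination of independent fair signs. We shall find a member of $\mathcal M$ and numbers $D_k,\omega_k$ such that, for large $k\in\mathcal K$, with probability at least $1/2$ there are at least $D_k$ coefficients of size at least $\omega_k$, where
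$$D_k/k\to\infty,\qquad\omega_k\sqrt{kD_k}\ge cG_n .\tag{14}$$

If $\gamma=0$, take the independent sequence $(Y_i^0,\chi_i^0)$. By (11) and Chebyshev's inequality, $D_k=n_k\eta_k/4$ and $\omega_k=c/(n_k\eta_k)$ are suitable.

If $\gamma>0$, use the local scheme with
$$\lambda_k=\eta_k^{(a+1)(\gamma+\theta)},\qquad L_k=\lfloor\bar L_k\rfloor,\qquad M_k=\bar M_k .$$
Then $\tau_k=\eta_k^{1+\theta/(1-2/s)}$, $\bar M_k\ge1$ and $\tau_k\bar M_k^2=\eta_k^{1+\theta}$, so (9) holds. Moreover, $\lambda_k(\bar L_k\bar M_k)^2=\eta_k^{1-\gamma}$, which gives
$$nhG_n\asymp\bar L_k\bar M_k\sqrt{kn_k\lambda_k}=\mu_kn_k^{1/p}(n_k\lambda_k)^{1/2-1/p}\sqrt k .\tag{15}$$
Convergence of the series in (4) and regular variation imply $nhu_n\ge c\mu_kn_k^{2/p}$. For large $k\in\mathcal K$ we have $G_n\ge u_n$, so (15) yields
$$(n_k\lambda_k)^{1/2-1/p}\ge cn_k^{1/p}/\sqrt k .$$
Since $p>2$, it follows that $n_k\lambda_k/k\to\infty$ along $\mathcal K$, and that $L_k\le n_k^{1/(a+1)}\le n_k/2$.

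The number of active runs $(t,k)$ with $0\le t<n_k/2$ is binomial with mean $\varepsilon n_k\lambda_k/2\to\infty$. By Chebyshev's inequality, (13) and Markov's inequality, at least $D_k=\varepsilon n_k\lambda_k/8$ of them are good, with probability at least $1-C\varepsilon-o(1)$. Now (11), (12) and (15) give the required property and (14), with $\omega_k=cL_kM_k/(n_k\eta_k)$.

We finish with a standard grouping argument (cf. Montgomery-Smith, 1990). Divide the signs with large coefficients into $l=\lfloor k/4\rfloor$ groups, each of size at least $D_k/(2l)$. By symmetry and the Paley–Zygmund inequality, each group sum is at least half its standard deviation with probability at least $3/32>1/16$. The sum of all remaining terms is nonnegative with probability at least $1/2$. Hence
$$P\big(\hat m_\varphi(0)\ge\omega_k\sqrt{lD_k/8}\big)\ge\tfrac14\,16^{-l}\ge\frac1{4n_k}.$$
By (14), each large $k\in\mathcal K$ contributes at least $1/4$ to $\sum_nP(\hat m_\varphi(0)\ge cG_n)$. Since $G_n/u_n\to\infty$ on these ranges of $n$, the rate $u_n$ fails. ∎

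**Proof of Theorem 4.** Put $\Lambda=\lceil\ln n\rceil$ and $n'=\lfloor n/\Lambda\rfloor$. Let $\Xi_j^{(l)}$ be the variable $\Xi_j$ computed on block $l$. Lemma 2, applied to that block, gives
$$E\Xi_j^{(l)}\le C\big\{(n'\phi^{1+\gamma})^{-1/2}+u_n\big\}\le Cu_n .$$
Thus $Z_{lj}=1\{\Xi_j^{(l)}>\eta u_n\}$ has mean at most $C/\eta$. Fix $m$ with $N^{1/m}\le n^{(a-1)/2}$, and put $t=2^{-m-2}\Lambda$.

Fix $j$. The conditional probability of $\{Z_{lj}=1\}$, given the blocks up to $l-2$, is within $2\alpha(n')$ of its mean in $L^1$. So the joint law of the $Z_{lj}$ with odd $l$ is within $2\Lambda\alpha(n')$ of the product of its marginals in total variation. The same holds for even $l$. For a large fixed $\eta$, it follows that
$$P\Big(\sum_lZ_{lj}>t\Big)\le2^{\Lambda+1}(C/\eta)^{t/2}+4\Lambda\alpha(n')\le Cn^{-a}(\ln n)^{a+1}.$$

Apply Lemma 1(ii), with $q=2$, to the $\Lambda$ vectors $(Z_{lj})_{j\le N}$. Their mixing coefficient at lag $2$ is at most $\alpha(n')$, and $2^m(t+4)<\Lambda/2$ for large $n$. Therefore
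$$P\Big(\max_j\sum_lZ_{lj}\ge\Lambda/2\Big)\le Cn^{-(a+1)/2}(\ln n)^{a+1},$$
which is summable because $a>1$. Outside this event, Lemmas 4 and 3 show that, for every $x\in S$, more than half of the block estimators are within $C(h^b+u_n)$ of $m_\varphi(x)$. The same is then true of their median. ∎

## Appendix C: Notes on previous studies

*The hypotheses of MT.* We take these hypotheses in the form in which their proofs use them, with constants uniform in the indices. Let $\Psi_{i,j}=E(I_iI_j)$. Their moment assumption bounds all conditional moments near $x$, as well as $E(|\varphi_i\varphi_j|\mid\chi_i,\chi_j)$. Their A7 gives $EI_i\asymp\phi$, and their A9 gives $\Psi_{i,j}\le C\phi^{3/2}$ for $i\ne j$. Together with their conditions on $m_\varphi$, $\beta$, $K$ and the mixing rate, this yields our A1–A4, A6 and A7, with $\theta=1/2$ and any large finite $s$.

Their A6(ii) and A10 serve to obtain, at the start of the proof of their Proposition 1,
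$$Ew_{i,j}\ge ch^2\Psi_{i,j},\qquad i\ne j.\tag{16}$$
For that step, A6(ii) has to be read with the kernel weights inside the integrals. We check that (16) implies our A5.

Let $d_{ij}\ge0$ be the expectation of $h^{-2}K_iK_j(\beta_i-\beta_j)^2$ under the product of the laws of $\chi_i$ and $\chi_j$. Then
$$\det E\hat\Sigma(x)=\frac1{2(n\phi)^2}\sum_{i,j}d_{ij}.$$
For $|i-j|\ge n/2$, expand the square and apply (F1) and (16). This gives
$$d_{ij}\ge h^{-2}E(w_{i,j}+w_{j,i})-Cn^{-a}\ge c\phi^2-Cn^{-a}.$$
Since $a>3$ and $n\phi\to\infty$, the determinant is bounded away from zero. The trace is bounded, so A5 follows, uniformly on $S$ under their uniform hypotheses.

This also locates the loss in (1). MT bound every $\Psi_{i,j}$ from below by the worst case, whereas the distant pairs alone make $\sum_{i\ne j}Ew_{i,j}$ at least $c(nh\phi)^2$.

*Kernels with a jump.* MT allow $K(1)>0$ in their uniform theorem without controlling the mass near the boundary of the ball. The following independent sample shows that some such control is needed.

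Let $T=[-1/2,1/2]$ and $\mathscr F=C(T)\times\{-1,1\}$. Let $d$ be the supremum distance between the first components. Put $\beta((f,\zeta),x)=\zeta\,d((f,\zeta),x)$ and $K=1_{[0,1]}$. Let $x_t=(|\cdot-t|,1)$, so that $S=\{x_t:t\in T\}$ is isometric to $T$.

Take the following independent variables: $U$ uniform on $[-1,1]$, fair signs $Y$ and $\zeta$, fair bits $V_1,V_2,\dots$, and an integer $\kappa\ge0$ with $P(\kappa=k)=2^{-k-1}$. Put
$$\varrho_k=2^{-2^k},\qquad t_j=3\cdot2^{-j-2},\qquad g(t)=\sum_{j\ge1}V_j\big(2^{-j-2}-|t-t_j|\big)_+ .$$
Define $\chi=(f,\zeta)$, where $f(t)=|U-t|$ if $\kappa=0$ and $f(t)=\max\{|U-t|,\varrho_\kappa+g(t)\}$ otherwise. Since $f$ is $1$-Lipschitz and $f\ge|U-\cdot|$, we have $d(\chi,x_t)=f(t)$. Hence $r/2\le\phi_{x_t}(r)\le r$ for $r\le1/2$.

Let the observations be independent copies of $(Y,\chi)$, with $\varphi(y)=y$. Take $h_n=\varrho_k$ for $\varrho_k^{-4}\le n<\varrho_k^{-8}$. Then $m_\varphi\equiv0$, and H1–H3 hold with $\phi=h\ge n^{-1/4}$. The hypotheses of Theorem 2 of MT hold as well, with the joint conditions read for $i\ne j$.

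Almost surely, there are infinitely many $j$ such that, for all $i\in[n]$, the $j$th bit of observation $i$ vanishes exactly when $Y_i=1$. Along these $j$, the sums in (3) at $x_{t_j}$ converge to the sums at $x_0$ with the observations satisfying $\kappa_i=k$ and $Y_i=-1$ deleted.

For these limits, $E\hat\Sigma$ is diagonal with entries in $[1/6,1]$, and $E\hat T=(2^{-k-2},0)^\top$. The fluctuations are $O_P((nh)^{-1/2})$. With probability tending to one, therefore,
$$\sup_{x\in S}|\hat m_\varphi(x)|\ge2^{-k-3}\ge c/\ln n ,$$
and no polynomial uniform rate holds. Thus the boundary term in $\psi_n$ cannot be dropped from Theorem 2, and Theorem 2 of MT needs a condition of this kind when $K(1)>0$.
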